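\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}

\title{Which Generalized Linear Models Have a Closed-Form Estimator?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which Generalized Linear Models (GLMs) can be estimated as least squares estimates a linear model: by a formula in finitely many sample averages, valid when the covariate distribution is unknown. The first part of the paper gives a characterization. In dimension $d\ge2$ and for any analytic link, finitely many averages determine the parameter locally if and only if the model has an unbiased estimating function that is a polynomial in the linear predictor. For the canonical link this happens exactly when the response has positive density on some interval, and then a weighted least squares formula works globally. For all other models, including logistic, probit and Poisson regression, no finite list of averages determines even one coefficient, and no terminating procedure that chooses averages adaptively determines the parameter. The second part treats approximation. For logistic regression with covariate density at most twice the Gaussian density, the least number of averages that determine the parameter to within $\alpha$ is $d^{\Theta(\log(1/\alpha)/\log\log(1/\alpha))}$ when $d\ge\mathrm{polylog}(1/\alpha)$. For each fixed $d$ it is $(\log(1/\alpha))^{\Theta(1)}$. The lower bounds hold even when the averages are known exactly.
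\end{abstract}

\section{Introduction}

Generalized Linear Models are the standard tool for regression with binary, count and positive responses. In one respect the linear model is much more convenient than the rest. Its parameter is a function of two averages, $\theta=(\E[xx^T])^{-1}\E[yx]$, whatever the distribution of the covariates. An analyst can collect these averages in one round, perturb them for privacy, and solve for $\theta$ afterwards. The truthful and private regression mechanisms of \cite{CIL,Zhu} are built on this formula, and the lack of a counterpart is a recognized obstacle to extending other private algorithms to GLMs \cite{Sar}. Qiu, Liu and Wang \cite{QLW} set out to supply the counterpart. Following \cite{YLR}, they regress a transformed response on the covariates, and they base a truthful mechanism for GLMs on the result.

That estimator is not consistent for logistic or Poisson regression (Section~\ref{sec:models}). This leaves open whether another formula is. The familiar statement that these models have no closed form concerns the maximum likelihood estimator and says nothing about other estimators. Gamma regression is also fitted by iteration, yet it has an exact analogue of least squares. We determine which GLMs have such a formula, and what it costs to approximate one for logistic regression. Our contributions are as follows.

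\begin{itemize}
\item The first part concerns exact estimation, for any exponential family and any analytic link. Call a model \emph{algebraic} if it has a nonzero unbiased estimating function that is a polynomial in $\ip{x}{\theta}$.
\begin{enumerate}
\item If the model is algebraic, one round of finitely many averages determines $\theta$ locally. If it is not, no terminating procedure determines $\theta$, however many adaptive rounds it uses (Theorem~\ref{thm:char}).
\item In the second case, given any finite list of averages, almost every parameter is confounded with \emph{all} nearby parameters. This holds even if the covariate density is known up to a factor $1\pm\rho$ for arbitrarily small $\rho$ (Theorem~\ref{thm:confound}).
\item A GLM with canonical link is algebraic if and only if its response has positive density on some interval. In that case $d(d+3)/2$ averages suffice globally (Theorem~\ref{thm:canonical}). A binary regression model is algebraic if and only if its success probability is a rational function of the linear predictor.
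\end{enumerate}
\item The second part concerns logistic regression with error $\alpha$. Put $k_\alpha=\log(1/\alpha)/\log\log(1/\alpha)$. Moments of degree $O(k_\alpha)$ suffice (Theorem~\ref{thm:upper}). In high dimension every list of averages, polynomial or not, must have length $d^{\Omega(k_\alpha)}$. In every dimension it must have length $\Omega(k_\alpha^{1/3})$ (Theorem~\ref{thm:lower}). So a bounded number of averages leaves a worst-case bias that cannot be removed by tuning them to the sample size.
\end{itemize}
The proofs and supporting lemmas are in the Appendix.

\section{Related work}

Closed forms are known when the covariates are restricted. If $x$ takes finitely many values, one can transform the cell means \cite{Ber}. If $x$ is Gaussian, least squares recovers $\theta$ up to a scalar \cite{Bri}, a fact used for one-round private estimation in \cite{WHZ}. For continuous exponential families, integration by parts gives linear estimating equations. This is Hudson's identity \cite{Hud} and the basis of score matching \cite{Hyv,FL}. The sufficiency half of Theorem~\ref{thm:canonical} is an instance of that known idea; our contribution there is necessity.

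The Pitman--Koopman--Darmois theorem (see \cite{Koo}) characterizes the models that have a finite-dimensional \emph{sufficient} statistic. We ask only that the statistic identify the parameter. This is much weaker, and the gamma example shows that the answer is different. Our first step, which passes from identification under an unknown distribution to orthogonality conditions, resembles arguments for panel data \cite{Cha,Bon}. We also use the classical fact that a separately rational function is rational \cite{BM}.

Approximate closed forms for logistic regression come from polynomial approximations of the loss or its gradient \cite{Zha,HAB,ZMW}. The logistic function has complex poles, so approximating it to within $\alpha$ takes degree $\Omega(\log(1/\alpha))$. We obtain a smaller degree by approximating the calibration equations used for propensity scores \cite{Tan}. The closest lower bounds that we know are for non-adaptive statistical queries \cite{DaF,DgF}. They concern halfspace learning and convex optimization, and queries answered with a positive tolerance. Ours concern the correctly specified logistic model and exact answers. The proofs use a continuous version of the reweighting lemma of \cite{CLM}, in a role like that of isotropic position in Forster's bound \cite{For}, and the near-orthogonality of Hermite polynomials in random directions, as in \cite{DKS}.

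\section{Preliminaries}

{\bf Notations:} $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_p$ is the $L^p$ norm of a function. We write $x_i$ for a coordinate of $x$ and $x^{(i)}$ for a member of a list. The standard Gaussian measure on $\R^d$ is $\Gamma$, and $\sigma(t)=e^t/(1+e^t)$. The letters $c,C$ denote positive absolute constants unless they are introduced as variables.

\subsection{Problem Setting}

Let $\mu$ be a $\sigma$-finite measure on $\R$ that is not concentrated at one point, and let $A(\eta)=\log\int e^{\eta y}\,d\mu(y)$. The covariate $x\in\R^d$ has an unknown distribution $F$. Given $x$, the response $y$ has distribution $P_t$ with $t=\ip{x}{\theta}$, where
\[
P_t(dy)=\exp\{\eta(t)y-A(\eta(t))\}\,\mu(dy).
\]
A known scale parameter can be absorbed into $y$.

\begin{assumption}\label{ass:link}
The function $\eta$ is real-analytic and strictly increasing on an open interval $I$, and $A$ is finite on $\eta(I)$.
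\end{assumption}

This assumption holds throughout. The link is \emph{canonical} if $\eta(t)=t$, which is the case studied in \cite{QLW}. We write $\E_t$ for expectation under $P_t$ and $\E_{\theta,F}$ for expectation over $(x,y)$. Let $\mathcal L$ be the space of functions $f(y)$ with $\E_t|f|<\infty$ for all $t\in I$.

\subsection{Closed-Form Estimators}

Fix a parameter set $\Theta$ and a class $\mathcal F$ of covariate distributions.

\begin{definition}[Identification]
A \emph{statistic} is a measurable map $T(x,y)\in\R^m$, with $m$ finite, such that $|T(x,y)|\le a(x)b(y)$ for some $b\in\mathcal L$ and some $a$ integrable under every $F\in\mathcal F$. It \emph{identifies} $\theta$ over $\Theta\times\mathcal F$ if, for pairs in this set,
\[
\E_{\theta,F}T=\E_{\theta',F'}T\quad\Longrightarrow\quad\theta=\theta'.
\]
\end{definition}

A closed-form estimator has the form $\hat\theta=\Phi\big(\frac1n\sum_iT(x^{(i)},y^{(i)})\big)$. If $\Phi$ is continuous at $\E_{\theta,F}T$, then $\hat\theta$ converges to $\Phi(\E_{\theta,F}T)$. Consistency of such an estimator therefore requires identification. Our lower bounds rule out identification itself, so they put no restriction on how complicated $\Phi$ is. We also consider several rounds.

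\begin{definition}[Adaptive procedure]
An \emph{adaptive procedure} repeatedly chooses a real-valued statistic, as a function of the earlier answers, and receives its exact expectation. It \emph{recovers} $\theta$ over $\Theta\times\mathcal F$ if, on every pair $(\theta,F)$ in this set, it halts after finitely many queries and outputs $\theta$. The number of queries need not be bounded.
\end{definition}

\section{Exact Case for Generalized Linear Models}

In this section the covariate distribution is almost known, which strengthens the negative results.

\begin{assumption}\label{ass:exact}
We have $d\ge2$. The distribution $F_0$ has compact support $\mathcal X$ and gives mass zero to every hyperplane through the origin. The set $\Theta$ is nonempty, open and convex, and $\ip{x}{\theta}\in I$ on $\mathcal X\times\Theta$. For some $\rho\in(0,1)$, the class of covariate distributions is
\[
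\mathcal F_\rho=\{F\ll F_0:\ \|dF/dF_0-1\|_\infty<\rho\}.
\]
\end{assumption}

Models with an intercept are included: $x=(1,z)$ qualifies whenever $z$ has a density.

\begin{definition}[Algebraic model]
The model is \emph{algebraic} if there are $f_0,\dots,f_r\in\mathcal L$, not all zero $\mu$-almost everywhere, such that
\begin{equation}\label{eq:alg}
\E_t\Big[\sum_{j=0}^rt^jf_j(y)\Big]=0\qquad\text{for all }t\in I.
\end{equation}
\end{definition}

\subsection{Main Idea}

Given a statistic $T$, put
\[
L(x,t)=\E_tT(x,y),\qquad L_\theta(x)=L(x,\ip{x}{\theta}).
\]
Reweighting the covariates moves $\E T$ within the span $M(\theta)$ of the vectors $L_\theta(x)$. A small change in $\theta$ can be detected only if it moves $\E T$ out of this span. So we study vectors $u(\theta)$ orthogonal to $M(\theta)$, which satisfy
\[
\big\langle u(\theta),\,L(x,\ip{x}{\theta})\big\rangle=0.
\]
Little is known about $u$ except that it can be chosen analytic.

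Restrict $\theta$ to a plane and fix $x$. The second factor is constant on each line $\ip{x}{\theta}=t$. Hence $L(x,t)$ is orthogonal to the span of the values of $u$ on that line. The main observation is that, for \emph{every} analytic $u$, this span is generically a rational function of the line. For lines through a fixed point, the span is generated by directional derivatives at that point, and these are polynomials in the slope. Using two base points gives separate rationality, and hence joint rationality. Orthogonality to the span then becomes an identity of the form \eqref{eq:alg}. If the model is not algebraic, the identity is trivial. It follows that $M(\theta)$ does not move with $\theta$, and every small change in $\theta$ can be undone by reweighting.

\subsection{Theoretical Analysis}

\begin{lemma}[Spans along lines]\label{lem:lines}
Let $u:(-2,2)^2\to\R^m$ be real-analytic. For $|a|<2$ and $b\in\R$, let $U(a,b)$ be the span of the values of $u$ on the line $z_2=a+bz_1$. For all but finitely many $b$, there are a nonempty open interval $J\subseteq(-2,2)$ and a matrix $Q(a)$ with polynomial entries whose column space is $U(a,b)$ for every $a\in J$.
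\end{lemma}

The next three theorems hold under Assumption~\ref{ass:exact}.

\begin{theorem}[Confounding]\label{thm:confound}
Suppose the model is not algebraic. For every statistic $T$ there is a relatively closed, Lebesgue-null set $Z\subset\Theta$ with the following property. Let $\theta\in\Theta\setminus Z$ and $F\in\mathcal F_\rho$. Then for every $\theta'$ close enough to $\theta$ there is $F'\in\mathcal F_\rho$ with
\[
\E_{\theta',F'}T=\E_{\theta,F}T,
\]
and $\|dF'/dF_0-dF/dF_0\|_\infty\to0$ as $\theta'\to\theta$.
\end{theorem}

In particular, $\E T$ determines no single coefficient of $\theta$, and it does not determine the direction of $\theta$.

\begin{theorem}[Characterization]\label{thm:char}
The following are equivalent.
\begin{enumerate}
\item[(i)] The model is algebraic.
\item[(ii)] Almost every point of $\Theta$ has a neighborhood $\Theta'$ such that some statistic identifies $\theta$ over $\Theta'\times\mathcal F_\rho$.
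\item[(iii)] For some nonempty open $\Theta'\subseteq\Theta$, some adaptive procedure recovers $\theta$ over $\Theta'\times\mathcal F_\rho$.
\end{enumerate}
\end{theorem}

For the canonical link the criterion is explicit and the formula is global.

\begin{theorem}[Canonical link]\label{thm:canonical}
A GLM with canonical link is algebraic if and only if Lebesgue measure on some nonempty open interval is absolutely continuous with respect to $\mu$. In that case there are $g,h\in\mathcal L$, depending only on $\mu$, such that
\begin{equation}\label{eq:wls}
\theta=\big(\E_{\theta,F}[h(y)\,xx^T]\big)^{-1}\,\E_{\theta,F}[g(y)\,x]
\end{equation}
for every $\theta\in\Theta$ and every $F$ on $\mathcal X$ with $\E_F[xx^T]$ nonsingular.
\end{theorem}

Thus a canonical GLM is either solved by weighted least squares or solved by no terminating procedure at all.

\subsection{Consequences for Some Specific Models}\label{sec:models}

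\subsubsection{Linear and Gamma Regression}

\begin{example}
For linear regression, \eqref{eq:wls} holds with $h=1$ and $g=y$. For gamma regression with shape $\nu$, the density of $P_t$ is proportional to $y^{\nu-1}e^{ty}$ with $t<0$. Then $t\,\E_ty=-\nu$, so $\theta=-\nu(\E[y\,xx^T])^{-1}\E[x]$.
\end{example}

\begin{remark}
Suppose $\mu$ has a density bounded below on some interval. The proof of Theorem~\ref{thm:canonical} then gives bounded $g$ and $h$. If we insert the weight $(1+|x|^2)^{-1}$ in both averages of \eqref{eq:wls}, the whole statistic is bounded, and the formula holds for every $F$ not concentrated on a hyperplane through the origin. Laplace noise makes it $\varepsilon$-differentially private, with error $O_P(n^{-1/2}+(n\varepsilon)^{-1})$ as $n\varepsilon\to\infty$. For these models this is the kind of estimator sought in \cite{QLW}, and it needs no moment assumption.
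\end{remark}

\subsubsection{Logistic Regression}

\begin{example}
Let $y\in\{0,1\}$ and $P_t(y=1)=p(t)$, where $p:I\to(0,1)$ is analytic and strictly increasing. Then $\eta=\log(p/(1-p))$. Logistic regression is the case $p=\sigma$.
\end{example}

\begin{corollary}\label{cor:binary}
A binary regression model is algebraic if and only if $p$ is a rational function. It is not algebraic if $p$ is the restriction of a distribution function that is analytic on $\R$. Hence logistic, probit and complementary log-log regression have no identifying statistic, and no adaptive procedure recovers their parameter.
\end{corollary}

\begin{remark}
The estimator of \cite{QLW} can be examined directly. With their coding $y=\pm1$, the transformed response is $c_ny$, where $c_n$ is of order $\log n$. Their estimator is therefore $c_n$ times the least squares estimator. The latter converges to $(\E xx^T)^{-1}\E[x\tanh\ip{x}{\theta}]$, which is nonzero for $\theta\ne0$. After their projection onto a ball, the estimate approaches the boundary of the ball, so the accuracy claim in their Corollary~2 does not hold. The gap is in the proof of their Lemma~4, where a tail bound for fixed weights is applied to weights that depend on the covariates.
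\end{remark}

\begin{remark}
Neither geometric condition in Assumption~\ref{ass:exact} can simply be dropped. If $x$ takes finitely many values that span $\R^d$, cell means identify $\theta$ for every link. If $d=1$, $x\in[1,2]$ and $p(t)=t^{\sqrt2}$, then $\E[yx^{-\sqrt2}]=\theta^{\sqrt2}$, although $p$ is not rational.
\end{remark}

\subsubsection{Poisson Regression}

\begin{example}
Let $\mu(\{j\})=1/j!$ for $j=0,1,\dots$ and $\eta(t)=t$. Then $P_t$ is the Poisson distribution with mean $\lambda=e^t$.
\end{example}

A countably supported $\mu$ fails the criterion of Theorem~\ref{thm:canonical}, which gives the following.

\begin{corollary}
No canonical GLM with a discrete response is algebraic. In particular, Theorem~\ref{thm:confound} applies to Poisson regression, and no adaptive procedure recovers its parameter.
\end{corollary}

\begin{remark}
For Poisson regression the bias can be made small without using more averages. We have $\E_tg=e^{-\lambda}\sum_jg(j)\lambda^j/j!$. By the Weierstrass theorem, some finitely supported $g$ has $|\E_tg-t|\le\alpha$ on a given compact range of $t$. Least squares of $g(y)$ on $x$ then has bias $O(\alpha)$. The next section shows that logistic regression has no such remedy.
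\end{remark}

\section{Approximate Case for Logistic Regression}

We now allow an error $\alpha$ and let the statistic depend on $\alpha$. The class $\mathcal F_\rho$ is too small for this question, because averages over tiny fixed cells would already give small bias. We therefore bound the covariate density only from above.

\begin{assumption}\label{ass:approx}
The model is logistic regression, $\Theta=\{\theta:|\theta|\le1\}$, and the class of covariate distributions is $\mathcal G=\{F:F\le2\Gamma\}$.
\end{assumption}

Every $F\in\mathcal G$ has sub-Gaussian tails and a well-conditioned second moment matrix. Function norms in this section are taken with respect to $\Gamma$.

\begin{definition}[Resolution]
A statistic $T$ has \emph{resolution} $\alpha$ if $\E_{\theta,F}T=\E_{\theta',F'}T$ implies $|\theta-\theta'|<\alpha$ for all pairs in $\Theta\times\mathcal G$. Let $m(d,\alpha)$ be the least number of coordinates of such a statistic.
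\end{definition}

With fewer than $m(d,\alpha)$ averages, every function of $\E T$ errs by at least $\alpha/2$ on some pair. Below, $\alpha$ is smaller than an absolute constant and $k_\alpha=\log(1/\alpha)/\log\log(1/\alpha)$.

\begin{theorem}[Upper bound]\label{thm:upper}
For some integer $k\le Ck_\alpha$, the averages of $(1-y)x$ and of $y$ times the monomials in $x$ of degree at most $k$ have resolution $\alpha$. Hence $m(d,\alpha)\le\binom{d+k}{k}+d$.
\end{theorem}

For the lower bound, the difficulty is that an arbitrary statistic may concentrate on tiny sets or vary over an enormous range of scales. We choose the covariate distribution so as to remove both effects.

\begin{lemma}[Flat estimating functions]\label{lem:flat}
Let $T$ have $m$ coordinates and resolution $\alpha\le1$, and put $\Lambda^2=20(m+1)$. There is a linear space $V$ of functions $g=(g_0,g_1):\R^d\to\R^2$, with $1\le\dim V\le m+1$, such that:
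\begin{enumerate}
\item[(a)] every $g\in V$ vanishes where $|x_1|>3$ and satisfies $|g(x)|\le\Lambda\|g\|_2$ for all $x$;
\item[(b)] for every unit vector $v$ and every $t\in[0,1]$, writing $s=\ip{v}{x}$, some $g\in V$ with $\|g\|_2=1$ satisfies
\[
\big\|(1-\sigma(ts))g_0+\sigma(ts)g_1\big\|_1\le\alpha\,\big\|\E_\Gamma[g\mid s]\big\|_2 .
\]
\end{enumerate}
\end{lemma}

Part (b) says that $g_0\approx-e^{ts}g_1$. In high dimension we project this relation onto a random direction. A small space $V$ then yields a rational approximation of $e^s$ that is better than any that exists. In low dimension we continue the relation to imaginary $t$, where oscillation makes it impossible.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $d\ge1$, we have $m(d,\alpha)\ge c\,k_\alpha^{1/3}$. If $d\ge k_\alpha^{\,C}$, then $m(d,\alpha)\ge d^{\,ck_\alpha}$.
\end{theorem}

Together the two theorems give $m(d,\alpha)=d^{\Theta(k_\alpha)}$ for $d\ge k_\alpha^{\,C}$. For fixed $d$ they give $m(d,\alpha)=(\log(1/\alpha))^{\Theta(1)}$, with an upper exponent that depends on $d$. By contrast, projected gradient descent reaches error $\alpha$ with $O(d\log(1/\alpha))$ adaptively chosen averages (see the proof of Theorem~\ref{thm:upper}). The lower bound also has a finite-sample form for private releases.

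\begin{corollary}\label{cor:private}
Let $T$ have fewer than $m(d,\alpha)$ coordinates; it may depend on $n$. Suppose the analyst sees only the sample average of $T$ plus $N(0,\Sigma)$ noise, calibrated to privacy level $\varepsilon$ in the sense that $|\Sigma^{-1/2}(T(x,y)-T(x',y'))|\le n\varepsilon$ for all pairs of records. Then every estimator errs by at least $\alpha/2$ with probability at least $\frac12-\frac{\varepsilon\sqrt n}{4}$ under some $(\theta,F)\in\Theta\times\mathcal G$.
\end{corollary}

This probability tends to $1/2$ when $\varepsilon=o(n^{-1/2})$, which is the privacy level at which the mechanism of \cite{CIL} has a vanishing budget.

\begin{remark}
Some questions remain. We have not found the constant in the exponent of $m(d,\alpha)$, nor shown that the exponent of $\log(1/\alpha)$ grows with $d$ when $d$ is fixed. For non-canonical links, the positive half of Theorem~\ref{thm:char} is local in $\theta$. Finally, our results concern averages of functions of single records, and do not cover $U$-statistics or order statistics.
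\end{remark}

\appendix

\section{Supporting lemmas}

\begin{lemma}[Analyticity]\label{lem:analytic}
For $f\in\mathcal L$, the function $t\mapsto\E_tf$ is real-analytic on $I$, and it vanishes identically only if $f=0$ $\mu$-almost everywhere. Under Assumption~\ref{ass:exact}, for any statistic $T$, the map $(\theta,w)\mapsto\int wL_\theta\,dF_0$ is continuous on $\Theta\times L^\infty(F_0)$ and real-analytic in $\theta$.
\end{lemma}

\begin{lemma}[Reweighting; cf.\ \cite{CLM}]\label{lem:reweight}
Let $T:\R^d\times\{0,1\}\to\R^m$ be measurable. There is a measurable $w:\R^d\to[0,1]$, vanishing where $|x_1|>3$, with $\Gamma(w=1)\ge0.9$ and the following property. For every $u\in\R^m$, the function $g=w\cdot(\ip{u}{T(\cdot,0)},\ip{u}{T(\cdot,1)})$ is square integrable and satisfies $|g(x)|^2\le20m\|g\|_2^2$ for all $x$.
\end{lemma}

\begin{lemma}[Random direction]\label{lem:direction}
Let $W\subset L^2(\Gamma)$ be a finite-dimensional subspace and let $k\ge1$. There is a unit vector $v$ such that, with $s=\ip{v}{x}$, every $f\in W$ has a polynomial $p$ of degree less than $k$ with
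\[
\|\E_\Gamma[f\mid s]-p(s)\|_2^2\le(\dim W)\,(k/d)^{k/2}\,\|f\|_2^2 .
\]
\end{lemma}

\begin{lemma}[Rational approximation]\label{lem:pade}
There is an absolute constant $C_0\ge1$ such that, for $k\ge2$, $s\sim N(0,1)$ and polynomials $p_0,p_1$ of degree less than $k$,
\[
\E\big|(1-\sigma(s))p_0(s)+\sigma(s)p_1(s)\big|\ \ge\ k^{-C_0k}\big(\E[p_0(s)^2+p_1(s)^2]\big)^{1/2}.
\]
\end{lemma}

We also use Bernstein's classical growth inequality in the following form. A complex polynomial $p$ of degree at most $D$ satisfies
\begin{equation}\label{eq:bernstein}
|p(z)|\le(4|z|+3)^D\max_{[0,1]}|p|\qquad\text{for all }z\in\mathbb C.
\end{equation}

\section{Proofs of Supporting Lemmas}

\begin{proof}[\bf Proof of Lemma~\ref{lem:analytic}]
Let $b\in\mathcal L$ be nonnegative. Then $\int b\,e^{\eta y}d\mu$ is finite on the open interval $\eta(I)$. Each compact interval in $I$ has a complex neighborhood on which $\eta$ extends holomorphically, $\operatorname{Re}\eta$ stays in a compact subset of $\eta(I)$, and $\int e^{\eta(t)y}d\mu$ stays away from zero. On this neighborhood
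\[
\E_tf=\int fe^{\eta(t)y}d\mu\Big/\int e^{\eta(t)y}d\mu
\]
is holomorphic and is bounded uniformly over all $f$ with $|f|\le b$. The claim about vanishing is the uniqueness theorem for the Laplace transform. Finally, $L(x,\cdot)$ is bounded on the same neighborhood by a constant times $a(x)$. Since $\mathcal X$ is compact, the last claim follows by integrating over $x$ and using dominated convergence.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:reweight}]
Choose $G\subseteq\{|x_1|\le3\}$ with $\Gamma(G)\ge0.95$ on which $T$ is bounded. Put
\[
K(x)=\mathbf 1_G(x)\sum_{y\in\{0,1\}}T(x,y)T(x,y)^T,\qquad S_0=\E_\Gamma K.
\]
After removing a null set from $G$, all $T(x,y)$ with $x\in G$ lie in the range of $S_0$. We work in this range, so $S_0$ is invertible. Define
\[
w_j(x)^2=\min\Big\{1,\frac{20m}{\tr(S_j^{-1}K(x))}\Big\},\qquad S_{j+1}=\E_\Gamma[w_j^2K].
\]
Each $w_j$ is positive, so each $S_j$ is invertible. We have $S_1\preceq S_0$, and the update is monotone in $S_j$. Hence $S_j$ and $w_j$ decrease. Moreover
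\[
20m\,\Gamma(w_j<1)\le\E_\Gamma[w_j^2\tr(S_j^{-1}K)]=\tr(S_j^{-1}S_{j+1})\le m.
\]
Let $w=\mathbf 1_G\lim_jw_j$. The sets $\{w_j<1\}$ increase, so $\Gamma(w<1)\le0.05+0.05$. For all $u$ and $x$,
\[
w(x)^2\,u^TK(x)u\le w_j(x)^2\tr(S_j^{-1}K(x))\,u^TS_ju\le20m\,u^TS_ju .
\]
The left side is $|g(x)|^2$, and $u^TS_ju\to\|g\|_2^2$ by dominated convergence.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:direction}]
Let $H_j$ be the orthonormal Hermite polynomials and put $H_j^v(x)=H_j(\ip{v}{x})$. Then $\E_\Gamma[f\mid s]=\sum_j\ip{f}{H_j^v}H_j^v$. The function $H_j^v$ lies in the $j$-th Hermite subspace of $L^2(\Gamma)$, and $\ip{H_j^v}{H_j^{v'}}=\ip{v}{v'}^j$.

Let $v,v'$ be independent uniform unit vectors. For $j\ge k$, the operator $\E_v[H_j^v\otimes H_j^v]$ has squared Hilbert--Schmidt norm
\[
\E\ip{v}{v'}^{2j}\le\E\ip{v}{v'}^{2k}=\frac{(2k-1)!!}{d(d+2)\cdots(d+2k-2)}\le(k/d)^k.
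\]
These operators act on orthogonal subspaces, so $\E_v\sum_{j\ge k}\ip{f}{H_j^v}^2\le(k/d)^{k/2}\|f\|_2^2$. Sum this over an orthonormal basis of $W$, and choose $v$ for which the sum is at most its mean. By Cauchy--Schwarz, the claim holds with $p=\sum_{j<k}\ip{f}{H_j^v}H_j$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:pade}]
Let $[p]$ be the sum of the absolute values of the coefficients of $p$. Then $\max_{[-1,1]}|p|\le[p]$, $[pq]\le[p][q]$ and $[p']\le(\deg p)[p]$. If $\deg p<k$, then $(\E\,p(s)^2)^{1/2}\le k^{k/2}[p]$, and expansion in Legendre polynomials gives
\begin{equation}\label{eq:legendre}
[p]\le C^k\int_{-1/2}^{1/2}|p|.
\end{equation}

Put $E(s)=p_0(s)+e^sp_1(s)$ and $\delta=\int_{-1}^1|E|$. Since $(1-\sigma)p_0+\sigma p_1=(1-\sigma)E$, the left side in the lemma is at least $c\delta$. Let $q=(1+\partial)^kp_1$, so that $\partial^kE=e^sq$. Let $\varphi=(1-s^2)^kq$. Integrating by parts $k$ times,
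\[
\int_{-1}^1e^s(1-s^2)^kq^2\,ds=(-1)^k\int_{-1}^1E\,\partial^k\varphi\,ds\le\delta\,(3k)^k2^k[q].
\]
By \eqref{eq:legendre} and Cauchy--Schwarz, the left side is at least $C^{-k}[q]^2$. Hence $[q]\le(Ck)^k\delta$. Next, $p_1=\sum_{j<k}\binom{-k}{j}\partial^jq$ gives $[p_1]\le(4k)^k[q]$. Applying \eqref{eq:legendre} to $p_0=E-e^sp_1$ gives $[p_0]\le C^k(\delta+[p_1])$. Altogether $(\E[p_0^2+p_1^2])^{1/2}\le(Ck)^{3k}\delta$, which proves the lemma because $k\ge2$.
\end{proof}

\section{Omitted Proofs}

\begin{proof}[\bf Proof of Lemma~\ref{lem:lines}]
A line meets the square in a segment. By analyticity, the span of $u$ on that segment equals the span of the derivatives of $u$ along the line at any one of its points. In particular, $U(a,b)$ is spanned by the vectors
\[
(\partial_1+b\,\partial_2)^ju(0,a),\qquad j\ge0,
\]
which are analytic on $S=(-2,2)\times\R$ and polynomial in $b$.

Let $r$ be the largest dimension of $U(a,b)$; we may assume $r\ge1$. Choose $r$ of these vectors that are independent at some point, and let them be the columns of $W(a,b)$. Put
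\[
D=\det(W^TW),\qquad N=W\operatorname{adj}(W^TW)W^T.
\]
Both are analytic on $S$ and are polynomials in $b$ of degree at most some $K$. Also $D\not\equiv0$. Wherever $D\ne0$, the orthogonal projection onto $U(a,b)$ is $\Pi=N/D$.

\medskip\noindent{\bf Step 1: separate rationality.}
The line through $(0,a)$ and $(1,c)$ has slope $c-a$. Since $D$ is analytic, there are open intervals $J_1,J_2\subset(-2,2)$ such that $D(a,c-a)\neq0$ on $J_1\times J_2$. Let $f(a,c)$ be an entry of $\Pi(a,c-a)$ on this rectangle.

For fixed $a$, the function $f$ is a ratio of polynomials in $c$ of degree at most $K$. For fixed $c$, the space $U(a,c-a)$ is spanned by the vectors $(\partial_1+(c-a)\partial_2)^ju(1,c)$, which are polynomials in $a$. Some $r$ of them are independent for all but finitely many $a$. So $f(\cdot,c)$ agrees, off a finite set, with an element of the field $\R(a)$ of rational functions.

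\medskip\noindent{\bf Step 2: joint rationality.}
For $c\in J_2$, consider the vector
\[
\big(1,c,\dots,c^K,\ f(\cdot,c),\ cf(\cdot,c),\dots,c^Kf(\cdot,c)\big)\in\R(a)^{2K+2}.
\]
For each fixed $a\in J_1$, these vectors satisfy a nontrivial real linear relation that does not depend on $c$. So the determinant of any $2K+2$ of them is zero in $\R(a)$. They therefore satisfy a common nontrivial linear relation over $\R(a)$. Clearing denominators and using continuity, we get polynomials $p,q$, not both zero, with $q(a,c)f(a,c)=p(a,c)$ on the rectangle. Here $q\neq0$, since $q=0$ would force $p=0$.

Take a common denominator for the entries and return to the variables $(a,b)$. We obtain a nonzero polynomial $q$ and a polynomial matrix $Q$ with $qN=DQ$ on an open subset of $S$, and hence on all of $S$.

\medskip\noindent{\bf Step 3: fixing the slope.}
The function $qD$ is not identically zero and is a polynomial in $b$. So $(qD)(\cdot,b)\equiv0$ for only finitely many $b$. For any other $b$, choose an interval $J$ on which $(qD)(\cdot,b)$ has no zero. There $Q(a,b)=q(a,b)\Pi(a,b)$ has column space $U(a,b)$.
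\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:confound}]
Adding a coordinate to $T$ only strengthens the conclusion, so assume that one coordinate is the constant $1$. Let $M(\theta)$ be the smallest subspace that contains $L_\theta(x)$ for $F_0$-almost every $x$. Choose a rational $\theta_0\in\Theta$ at which $r=\dim M(\theta_0)$ is largest among rational points, and put $M=M(\theta_0)$.

\medskip\noindent{\bf Step 1: analytic normal vectors.}
The set $G$ of $x\in\mathcal X$ such that $L_\theta(x)\in M(\theta)$ for all rational $\theta\in\Theta$ has full measure. For any $r+1$ points of $G$, the vectors $L_\theta(x)$ are dependent at rational $\theta$, and by continuity at all $\theta$.

Choose $x^{(1)},\dots,x^{(r)}\in G$ such that the $L_{\theta_0}(x^{(i)})$ form a basis of $M$. For $\theta$ in a ball around $\theta_0$, the $L_\theta(x^{(i)})$ remain independent. So their span contains $L_\theta(x)$ for every $x\in G$. Given $u_0\perp M$, let $u(\theta)$ be the component of $u_0$ orthogonal to this span. By Lemma~\ref{lem:analytic}, $u$ is analytic on the ball. It satisfies $u(\theta_0)=u_0$ and
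\begin{equation}\label{eq:orth}
\big\langle u(\theta),L(x,\ip{x}{\theta})\big\rangle=0\qquad(x\in G).
\end{equation}

\medskip\noindent{\bf Step 2: the span does not move.}
For a small $\delta>0$, apply Lemma~\ref{lem:lines} to $z\mapsto u(\theta_0+\delta z_1e_1+\delta z_2e_2)$. Let $x\in G$ be such that $x_2\ne0$ and $b=-x_1/x_2$ is not an exceptional slope. This excludes finitely many hyperplanes, which form an $F_0$-null set. On the line $z_2=a+bz_1$, the linear predictor has the constant value
\[
t(a)=\ip{x}{\theta_0}+\delta x_2a.
\]
By \eqref{eq:orth}, $Q(a)^TL(x,t(a))=0$ for $a\in J$. Write $Q(a)=\sum_jt(a)^jQ_j$. Then
\[
\E_t\Big[\sum_jt^j\,Q_j^TT(x,y)\Big]=0
\]
on an interval of $t$, and so on all of $I$ by analyticity. Each coordinate of this identity has the form \eqref{eq:alg}. The model is not algebraic, so $Q_j^TT(x,\cdot)=0$ $\mu$-almost everywhere for every $j$.

It follows that $L(x,t)\perp U(a,b)$ for \emph{all} $t\in I$ and $a\in J$. The lines with $a\in J$ cover a nonempty open subset of the square. For each $t$, the analytic function $\ip{u}{L(x,t)}$ therefore vanishes on the whole square. At the origin this gives $\ip{u_0}{L(x,t)}=0$. Letting $u_0$ run through a basis of $M^\perp$, we conclude that for almost every $x$,
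\begin{equation}\label{eq:inM}
L(x,t)\in M\qquad\text{for all }t\in I.
\end{equation}

\medskip\noindent{\bf Step 3: reweighting.}
By \eqref{eq:inM}, $\int wL_\theta\,dF_0\in M$ for every bounded $w$ and every $\theta$. At $\theta_0$ these integrals fill $M$, because a vector orthogonal to all of them is orthogonal to $L_{\theta_0}(x)$ for almost every $x$. Choose bounded $w_1,\dots,w_r$ such that the vectors $b_j(\theta)=\int w_jL_\theta\,dF_0$ form a basis of $M$ at $\theta_0$. Their determinant in $M$ is a nonzero analytic function on the connected set $\Theta$. Let $Z$ be its zero set, which is relatively closed and null.

Let $\theta\notin Z$ and $w=dF/dF_0$. For $\theta'$ near $\theta$, the equation
\[
\sum_ja_jb_j(\theta')=\int w\,(L_\theta-L_{\theta'})\,dF_0
\]
has a unique solution, and this solution tends to zero as $\theta'\to\theta$. Put $dF'=(w+\sum_ja_jw_j)\,dF_0$. Then $\int L_{\theta'}\,dF'=\int L_\theta\,dF$. The constant coordinate shows that $F'$ has mass one, and $F'\in\mathcal F_\rho$ once the $a_j$ are small.
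\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:char}]
{\bf (i) implies (ii).}
Choose $\psi(y,t)=\sum_{j\le r}t^jf_j(y)$ as in \eqref{eq:alg}, with $r$ minimal. By Lemma~\ref{lem:analytic}, $r\ge1$. By minimality, the analytic function $\kappa(t)=\E_t[(\partial_t\psi)(y,t)]$ is not identically zero, so it has countably many zeros. By Fubini's theorem, almost every $\theta_0$ has $\kappa(\ip{x}{\theta_0})\ne0$ for $F_0$-almost every $x$. For such a $\theta_0$, the matrix $H=\E_{F_0}[\kappa(\ip{x}{\theta_0})^2xx^T]$ is positive definite.

Let $T(x,y)$ be the list of coefficients of the polynomial map $\vartheta\mapsto\kappa(\ip{x}{\theta_0})\,\psi(y,\ip{x}{\vartheta})\,x$. Then $\E_{\theta,F}T$ determines the map
\[
G(\vartheta)=\E_{\theta,F}\big[\kappa(\ip{x}{\theta_0})\,\psi(y,\ip{x}{\vartheta})\,x\big],
\]
and $G(\theta)=0$. The Jacobian of $G$ is
\[
\E_F\Big[\kappa(\ip{x}{\theta_0})\Big(\sum_{j\ge1}j\ip{x}{\vartheta}^{j-1}\,\E_{\ip{x}{\theta}}f_j\Big)xx^T\Big].
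\]
As $\theta,\vartheta\to\theta_0$, the inner sum tends to $\kappa(\ip{x}{\theta_0})$ uniformly on $\mathcal X$. So for $\theta,\vartheta$ in a small ball $\Theta'$ around $\theta_0$, the Jacobian is at least $(1-\rho)H/2$ for every $F\in\mathcal F_\rho$. Hence $\theta$ is the only zero of $G$ in $\Theta'$, and $T$ identifies it.

\medskip\noindent{\bf (ii) implies (iii).} Query the coordinates of $T$.

\medskip\noindent{\bf (iii) implies (i).}
Suppose the model is not algebraic and a procedure recovers $\theta$ over $\Theta'\times\mathcal F_\rho$. We construct queries $T_1,T_2,\dots$, answers $a_1,a_2,\dots$ and pairs $(\theta_j,F_j)\in\Theta'\times\mathcal F_\rho$ with two properties. On $(\theta_j,F_j)$, the first $j$ queries are $T_1,\dots,T_j$ and their answers are $a_1,\dots,a_j$. Also, $\theta_j$ lies outside the null set $Z_j$ that Theorem~\ref{thm:confound} assigns to $(1,T_1,\dots,T_j)$. Start from $F_0$ and any $\theta_0\in\Theta'\setminus Z_0$.

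Given stage $j$, Theorem~\ref{thm:confound} shows that every $\theta'$ near $\theta_j$, with a suitable $F'$, gives the same first $j$ answers. So the procedure cannot halt yet, and it asks a query $T_{j+1}$. Choose such a pair $(\theta_{j+1},F_{j+1})$ with $\theta_{j+1}\notin Z_{j+1}$, and let $a_{j+1}$ be its answer.

The steps can be made as small as we like. We may therefore arrange that $\theta_j$ converges to a point of $\Theta'$, and that $dF_j/dF_0$ converges in $L^\infty$ to the density of a member of $\mathcal F_\rho$. By Lemma~\ref{lem:analytic}, the limit pair answers $T_j$ with $a_j$ for every $j$. The procedure never halts on this pair, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:canonical}]
Suppose \eqref{eq:alg} holds with $f_r$ not almost everywhere zero. By Lemma~\ref{lem:analytic}, $r\ge1$. Fix $t_0\in I$ and define the finite signed measures $\nu_j=e^{t_0y}f_j\,\mu$. The identity $\sum_jt^j\int e^{ty}f_j\,d\mu=0$ extends analytically to the strip $\operatorname{Re}t\in I$. On the line $\operatorname{Re}t=t_0$, it says that the Fourier transform of $\sum_j(t_0-\partial)^j\nu_j$ vanishes. Hence, as distributions,
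\[
\partial^r\nu_r=\sum_{j<r}\partial^j\tilde\nu_j
\]
for some finite signed measures $\tilde\nu_j$. So $\nu_r$ is a polynomial plus a sum of $(r-j)$-fold primitives of the $\tilde\nu_j$. Thus $\nu_r=U(y)\,dy$ for a right-continuous function $U$. Since $\nu_r\ne0$, there is an open interval on which $U$ has no zero. Lebesgue measure on this interval is absolutely continuous with respect to $|\nu_r|$, and hence with respect to $\mu$.

Conversely, let $\ell$ be the density, with respect to $\mu$, of Lebesgue measure on an open interval $J$. Take a smooth $\varphi\ge0$, not identically zero, with compact support in $J$. Put $h=\ell\varphi$ and $g=-\ell\varphi'$. Both lie in $\mathcal L$, and integration by parts gives
\[
\E_tg=-e^{-A(t)}\int\varphi'(y)e^{ty}\,dy=t\,e^{-A(t)}\int\varphi(y)e^{ty}\,dy=t\,\E_th.
\]
This is \eqref{eq:alg} with $r=1$. It also gives $\E[g(y)x]=\E[h(y)xx^T]\,\theta$. The matrix is positive definite because $\E_th>0$ for all $t$.
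\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:binary}]
For binary $y$, condition \eqref{eq:alg} says that $q_0(1-p)+q_1p=0$ for polynomials $q_0,q_1$ that are not both zero. This holds exactly when $p$ is rational. If $p$ extends analytically to $\R$, the identity extends as well. A bounded rational function has equal limits at $\pm\infty$, and a distribution function does not.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
For $(\theta,F)\in\Theta\times\mathcal G$ and $|\vartheta|\le1$, put
\[
G(\vartheta)=\E_{\theta,F}\big[(1-y-ye^{-\ip{x}{\vartheta}})\,x\big].
\]
Since $\sigma(t)e^{-t}=1-\sigma(t)$, we have $G(\theta)=0$. The Jacobian of $G$ is $\E_F[\sigma(\ip{x}{\theta})e^{-\ip{x}{\vartheta}}xx^T]$. For a unit vector $v$, the events $|\ip{x}{v}|<0.1$, $|\ip{x}{\theta}|>2$ and $|\ip{x}{\vartheta}|>2$ have total $\Gamma$-probability below $1/4$, and so total $F$-probability below $1/2$. Hence the eigenvalues of the Jacobian are at least an absolute constant $c_0$. They are at most $C$ because $F\le2\Gamma$. So $G$ is the gradient of a smooth, strongly convex function on $\Theta$, and $|G(\vartheta)|\ge c_0|\vartheta-\theta|$.

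Define $G_k$ by replacing $e^{-t}$ with its Taylor polynomial of degree $k-1$. The averages in the theorem determine $G_k$. The remainder is at most $|t|^ke^{|t|}/k!$, so H\"older's inequality gives
\[
|G(\vartheta)-G_k(\vartheta)|\le C(2k)^{k/2}/k!\le(C/k)^{k/2}=:\delta_k.
\]
If $(\theta',F')$ gives the same averages, it gives the same $G_k$, and so $|G_k(\theta')|\le\delta_k$. Then $c_0|\theta'-\theta|\le|G(\theta')|\le2\delta_k$. This makes $|\theta'-\theta|<\alpha$ for some $k\le Ck_\alpha$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:flat}]
Append the constant $1$ to $T$, and take $w$ from Lemma~\ref{lem:reweight}. Let $V$ be the space of functions $g$ defined there. This gives (a).

For (b), put $\theta=tv$ and $\theta'=(t-\alpha)v$. Both lie in $\Theta$, at distance $\alpha$. Define
\[
b=\E_\Gamma[w(L_{\theta'}-L_\theta)],\qquad
\mathcal K=\big\{\E_\Gamma[\varphi\,wL_\theta]:\|\varphi\|_\infty\le\tfrac12\big\}.
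\]
The set $\mathcal K$ is convex, and it is compact by weak-$*$ compactness of balls in $L^\infty$.

We claim that $b\notin\mathcal K$. Otherwise $\E_\Gamma[wL_{\theta'}]=\E_\Gamma[(1+\varphi)wL_\theta]$ for some such $\varphi$. By the constant coordinate, the measures $w\Gamma$ and $(1+\varphi)w\Gamma$ have the same mass, which is at least $0.9$. After normalization both lie in $\mathcal G$, because $1.5/0.9<2$. They give $T$ the same mean under $\theta'$ and $\theta$ respectively. This contradicts resolution $\alpha$.

By strict separation, some $u$ has $\frac12\|w\ip{u}{L_\theta}\|_1<\ip{u}{b}$. For the corresponding $g\in V$, this reads
\[
\tfrac12\big\|(1-\sigma(ts))g_0+\sigma(ts)g_1\big\|_1<\E_\Gamma\big[(\sigma((t-\alpha)s)-\sigma(ts))(g_1-g_0)\big].
\]
In particular $g\ne0$, and we may scale it so that $\|g\|_2=1$. The first factor on the right is a function of $s$, bounded in absolute value by $\alpha|s|/4$. Conditioning on $s$ and applying Cauchy--Schwarz bounds the right side by $\frac{\sqrt2\,\alpha}{4}\|\E_\Gamma[g\mid s]\|_2$.
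\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Let $T$ have $m$ coordinates and resolution $\alpha$. Put $\bar m=m+1$, and take $V$ and $\Lambda^2=20\bar m$ from Lemma~\ref{lem:flat}.

\medskip\noindent{\bf Step 1: high dimension.}
Let $k=\lfloor k_\alpha/(2C_0)\rfloor$ and $\kappa=k^{-C_0k}$. For small $\alpha$ we have $k\ge2$ and $\kappa\ge\sqrt\alpha\ge2\alpha$. Let $W$ be the span of the components of the functions in $V$ and of all products of two such components. Then $\dim W\le5\bar m^2$. Choose $v$ by Lemma~\ref{lem:direction}, and put
\[
s=\ip{v}{x},\qquad\xi^2=5\bar m^2(k/d)^{k/2}.
\]
For $f=(f_0,f_1)\in W^2$, write $\bar f=\E_\Gamma[f\mid s]$ and $Rf=(1-\sigma(s))f_0+\sigma(s)f_1$. Note that $|Rf|\le|f|$. The pair $\bar f$ is within $\xi\|f\|_2$ of a pair of polynomials of degree less than $k$. Jensen's inequality and Lemma~\ref{lem:pade} therefore give
\begin{equation}\label{eq:key}
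\|Rf\|_1\ge\|R\bar f\|_1\ge\kappa\|\bar f\|_2-2\xi\|f\|_2 .
\end{equation}

We apply \eqref{eq:key} twice. First take $g$ from Lemma~\ref{lem:flat}(b) with $t=1$. Then
\[
\kappa\|\bar g\|_2-2\xi\le\|Rg\|_1\le\tfrac\kappa2\|\bar g\|_2,
\]
so $\|Rg\|_1\le2\xi$. Next choose $i\in\{0,1\}$ with $\|g_i\|_2^2\ge\frac12$, and let $f=g_i\,g\in W^2$. By Lemma~\ref{lem:flat}(a), $\|Rf\|_1\le2\Lambda\xi$ and $\|f\|_2\le\Lambda$. Also $\|\bar f\|_2\ge\E_\Gamma f_i\ge\frac12$. Now \eqref{eq:key} gives $\kappa\le8\Lambda\xi$, that is,
\[
6400\,\bar m^3\ge k^{-2C_0k}(d/k)^{k/2}.
\]
If $d\ge k^{8C_0+34}$, this implies $m\ge d^{k/12}$. That proves the second claim.

\medskip\noindent{\bf Step 2: an operator that is almost singular on the real axis.}
Now let $d$ be arbitrary and take $s=x_1$. Let $V_{\mathbb C}$ be the complexification of $V$. For $z\in\mathbb C$, define
\[
B(z):V_{\mathbb C}\to L^2(\Gamma;\mathbb C),\qquad B(z)g=g_0+e^{zs}g_1 .
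\]
Functions in $V$ vanish where $|s|>3$, so $B$ is entire and $\|B(z)\|\le1+e^{3|z|}$.

For $t\in[0,1]$, take $g$ from Lemma~\ref{lem:flat}(b) with $v=e_1$. The function $(1-\sigma(ts))g_0+\sigma(ts)g_1$ has $L^1$ norm at most $\alpha$ and is bounded by $\Lambda$. Its $L^2$ norm is thus at most $\sqrt{\Lambda\alpha}$. Multiplying by $1+e^{ts}$ gives
\begin{equation}\label{eq:small}
\|B(t)g\|_2\le(1+e^3)\sqrt{\Lambda\alpha},\qquad\|g\|_2=1 .
\end{equation}

\medskip\noindent{\bf Step 3: it is well conditioned somewhere on the imaginary axis.}
Let $g^{(a)}$ be an orthonormal basis of $V$, and let $Y(\tau)$ be the matrix with entries $\E_\Gamma[g_0^{(a)}e^{i\tau s}g_1^{(b)}]$. For $j=0,1$, put $K_j(x,x')=\sum_ag_j^{(a)}(x)g_j^{(a)}(x')$. By Lemma~\ref{lem:flat}(a), $|K_j|\le\Lambda^2$. For independent $x,x'\sim\Gamma$, the Frobenius norm satisfies
\[
\|Y(\tau)\|_F^2=\E\big[K_0(x,x')K_1(x,x')\,e^{i\tau(s-s')}\big].
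\]
Average over $\tau$ with the triangular density on $[-r,r]$, where $r=32\Lambda^4$. Its characteristic function is nonnegative and has integral $2\pi/r$. The density of $s-s'$ is at most $1/(2\sqrt\pi)$. So the average is at most $\Lambda^4\sqrt\pi/r\le1/16$, and we can fix $|\tau|\le r$ with $\|Y(\tau)\|\le1/4$. For every $g\in V_{\mathbb C}$,
\[
\|B(i\tau)g\|_2^2=\|g\|_2^2+2\operatorname{Re}\E_\Gamma\big[\overline{g_0}\,e^{i\tau s}g_1\big]\ge\tfrac12\|g\|_2^2 .
\]
Hence $B(i\tau)$ has a left inverse $B^+$ of norm at most $\sqrt2$.

\medskip\noindent{\bf Step 4: analytic continuation.}
The function $\Delta(z)=\det(B^+B(z))$ is entire and $\Delta(i\tau)=1$. The absolute value of a determinant is the product of the singular values. So, using \eqref{eq:small},
\[
|\Delta|\le30^{\bar m}\sqrt{\Lambda\alpha}\ \text{ on }[0,1],\qquad
|\Delta|\le H:=(3e^{36r})^{\bar m}\ \text{ on }\{|z|\le12r\}.
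\]
Let $D=\lceil\log_2(8H)\rceil$, and let $p$ be the Taylor polynomial of $\Delta$ at $0$ of degree $D-1$. Cauchy's estimates give $|\Delta(z)-p(z)|\le2H(|z|/(12r))^D$ for $|z|\le r$. Applying \eqref{eq:bernstein} to $p$ at $i\tau$,
\[
1\le(6r)^D\Big(30^{\bar m}\sqrt{\Lambda\alpha}+2H(12r)^{-D}\Big)+2H\,12^{-D}
\le(6r)^D\,30^{\bar m}\sqrt{\Lambda\alpha}+\tfrac12 .
\]
Since $r=O(\bar m^2)$ and $D=O(\bar m^3)$, we obtain $\log(1/\alpha)\le C\bar m^3\log\bar m$. This gives $m\ge c\,k_\alpha^{1/3}$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:private}]
The statistic $T$ does not have resolution $\alpha$. So two pairs with $|\theta-\theta'|\ge\alpha$ give it the same mean. Under each of them, $\tr(\Sigma^{-1}\operatorname{Cov}T)\le n^2\varepsilon^2/2$. Let $S,S'$ be independent sample averages under the two pairs. By joint convexity, the Kullback--Leibler divergence between the two laws of the release is at most
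\[
\tfrac12\E|\Sigma^{-1/2}(S-S')|^2\le n\varepsilon^2/2.
\]
By Pinsker's inequality, their total variation distance is at most $\varepsilon\sqrt n/2$. No estimate is at distance less than $\alpha/2$ from both parameters. Hence the two error probabilities sum to at least $1-\varepsilon\sqrt n/2$.
\end{proof}

\end{document}
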